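# A Short Convergence Proof for On-Line Parametric Nonlinear Least Square Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of local convergence for Gorinevsky's parametric extension of the Levenberg–Marquardt algorithm. The proof assumes a positive regularization weight, a Lipschitz gradient, persistently exciting regressors bounded away from zero, and small noise and approximation errors. One elementary estimate handles both the input update and the deadzone model update. The original theorem cannot be proved exactly as printed, because a scalar affine example violates its bound on the model error. We prove the theorem with that bound multiplied by an explicit factor proportional to the inverse square root of the excitation level. The same example shows that this exponent cannot be improved. The algorithm and its deadzone are unchanged, and the other three inequalities of the theorem hold in their printed form with explicit constants.**

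***Index Terms*—Convergence, deadzone, Levenberg–Marquardt algorithm, parametric nonlinear least squares, persistent excitation.**

## I. Introduction

A learning controller often has to optimize a whole family of tasks without choosing the order in which the tasks arrive. Gorinevsky [3] modeled this situation by an unknown mapping and a performance index

$$Y=f(U,p),\qquad J=\|Y\|^2+\rho\|U\|^2 \tag{1}$$

with input $U\in\Re^{N_U}$, output $Y\in\Re^{N_Y}$, and task parameter $p$ in a bounded set $\mathcal P$. This leads to the following nonlinear least square (NLS) problem.

*On-Line Parametric NLS Problem:* At step $k$, an externally chosen parameter $p_k$ is revealed, one input $U_k$ is applied, and a noisy output $Y_k$ is measured. From these data, approximate the minimizer $U_*(p)$ of (1) on all of $\mathcal P$.

The algorithm of [3] couples two recursions. A deadzone projection estimator identifies a model that is affine in $U$, and a Levenberg–Marquardt step on this model improves the approximation of $U_*(\cdot)$. Related learning algorithms are applied to manipulator tracking in [4].

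The main result of [3], its Theorem 2, asserts local convergence of the coupled recursions. The argument given there is the only one known to us, and it has three parts. The input recursion is studied through a vectorized transition matrix and a proof by contradiction. Monotonicity and convergence of the estimator are imported from [2]. The two are then joined by analogy with a separately treated nonparametric theorem.

The proof below rests on a property that the two recursions share. Each changes its weight matrix along one direction only, and each contracts the error in that direction up to a bounded term. For the estimator this is immediate: after every step, the model fits the latest measurement to within the deadzone, whether or not an update took place. One lemma therefore covers both recursions, and one induction joins them. No result from estimation theory is invoked.

The statement needs a correction. The printed bound [3, (60)], which says that the model weight error eventually falls below the deadzone width, is false. We prove it with an additional factor $\kappa$ and show that such a factor is unavoidable. We also make explicit the smallness and nondegeneracy conditions that [3] uses informally.

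The ingredients of the lemma are classical. Its one-step identity is standard for projection algorithms [2] and is known in adaptive filtering as energy conservation [7]; see [6] for recent operator versions. Summing it over an excitation window while bounding the drift of the weights is the usual route to exponential convergence [1], [8], and the Appendix of [3] also uses these two ideas. The resulting bound is an input-to-state stability estimate in the sense of [5]. The resolvent bounds and the plan of confining the iterates to a neighborhood of the optimum come from [3]. What this paper adds is the reduction of the whole theorem to one such estimate, together with the corrected statement.

Section II recalls the algorithm. Section III states and proves the convergence theorem. Section IV gives the counterexample to the printed bound. The lemma is proved in the Appendix.

## II. The Parametric NLS Algorithm

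This section fixes the notation, which is close to that of [3]. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Weight errors are measured in the Frobenius norm $\|\cdot\|_F$, as in [3, (75), (76)].

### A. Parametric Optimum and Affine Model

Let $G=\partial f/\partial U$. Denote by $Y_*(p)$ and $G_*(p)$ the values of $f$ and $G$ at $(U_*(p),p)$, and put $Z_*=Y_*-G_*U_*$. The functions $U_*$ and $Y_*$ are taken to be bounded on $\mathcal P$. The optimum is interior, so

$$G_*^TY_*+\rho U_*=0. \tag{2}$$

Let $\Phi(p)\in\Re^{N_a}$ be the vector of shape functions, and suppose that

$$0<\varphi_-\le\|\Phi(p)\|\le\varphi_+<\infty,\qquad p\in\mathcal P. \tag{3}$$

The algorithm stores two weight matrices. The matrix $K$ gives the approximation $K\Phi(p)$ of $U_*(p)$. The matrix $\Theta$ gives an affine model $\hat Z+\hat GU$ of $f$ through

$$[\hat Z/c\quad \hat G]=\Theta\,(\Phi(p)\otimes I_{N_U+1}) \tag{4}$$

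where $c>0$ is a scaling constant.

### B. Update Equations

Write

$$\Phi_k=\Phi(p_k),\qquad \bar\Phi_k=\Phi_k\otimes\begin{bmatrix}c\\U_k\end{bmatrix},\qquad u_k=\frac{\Phi_k}{\|\Phi_k\|},\qquad \bar u_k=\frac{\bar\Phi_k}{\|\bar\Phi_k\|}.$$

Note that $\|\bar\Phi_k\|\ge c\varphi_-$. Let $\hat Z_k,\hat G_k$ be given by (4) for $\Theta=\Theta_k$ and $p=p_k$, and let $H_k=(\rho+\mu)I+\hat G_k^T\hat G_k$. Starting from $K_1$ and $\Theta_1$, the algorithm [3, (52)–(56)] is

$$K_k=K_{k-1}-H_k^{-1}\big[\hat G_k^T(\hat Z_k+\hat G_kK_{k-1}\Phi_k)+\rho K_{k-1}\Phi_k\big]\frac{\Phi_k^T}{\|\Phi_k\|^2},\qquad k\ge2 \tag{5}$$

$$U_k=K_k\Phi_k+\xi^{(k)},\qquad Y_k=f(U_k,p_k)+\zeta^{(k)} \tag{6}$$

$$\Theta_{k+1}=\Theta_k+a_k\,(Y_k-\Theta_k\bar\Phi_k)\frac{\bar\Phi_k^T}{\|\bar\Phi_k\|^2}. \tag{7}$$

Here $\xi^{(k)}$ is a self-excitation signal and $\zeta^{(k)}$ is measurement noise. The switch $a_k$ equals $0$ if $\|Y_k-\Theta_k\bar\Phi_k\|\le\Delta$, and equals $1$ otherwise.

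## III. Convergence of the Algorithm

### A. Convergence Result

The assumptions are numbered as in [3].

- A1) For each $p$, the gradient $G(\cdot,p)$ is $\gamma$-Lipschitz, $\gamma>0$, on a convex set containing $U_*(p)$ and the inputs applied at $p$.
- A2) There are weights $K_*$ and $\Theta_*$ such that, on $\mathcal P$,
$$U_*=K_*\Phi+\delta U,\qquad [Z_*/c\quad G_*]=\Theta_*(\Phi\otimes I)+[\delta Z/c\quad \delta G]$$
with $\|\delta U\|\le\delta_U$, $\|\delta Z\|\le\delta_Z$, and $\|\delta G\|\le\delta_G$.
- A3) The step parameter $\mu\ge0$ is constant, and $\rho>0$.
- A4) The perturbations satisfy $\|\xi^{(k)}\|\le\xi_0$ and $\|\zeta^{(k)}\|\le\zeta_0$.
- A5) There are an integer $l\ge1$ and excitation levels $\sigma,\bar\sigma>0$ such that, for every $k\ge1$,
$$\sum_{j=k}^{k+l-1}u_ju_j^T\succeq\sigma I,\qquad \sum_{j=k}^{k+l-1}\bar u_j\bar u_j^T\succeq\bar\sigma I. \tag{8}$$

Let $\bar U$ be a finite bound on $\sup_k\|U_k\|$, a quantity that also enters the deadzone in [3]. The nonlinearity and error parameters of [3] are

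$$\gamma_1=2\gamma\varphi_+^2,\qquad \eta_1=\zeta_0+\delta_Z+\delta_G\bar U+\gamma\delta_U^2,\qquad \xi_1=\xi_0+\delta_U.$$

We take the remaining constants to be

$$\beta=\sup_{p\in\mathcal P}\left(\frac{\sqrt{c^2+\|U_*\|^2}}{2\sqrt{\rho+\mu}}+\frac{\|Y_*\|}{\rho+\mu}\right),\qquad
\epsilon=\frac{\rho\min(1,\varphi_-)}{12(\rho+\mu)}\sqrt{\frac{\sigma}{l}},\qquad
\kappa=\frac{16}{c\varphi_-}\sqrt{\frac{l^3}{\bar\sigma}}. \tag{9}$$

Since (8) forces $\sigma,\bar\sigma\le l$, we have $0<\epsilon<1$. The weight errors are $\tilde K_k=K_k-K_*$ and $\tilde\Theta_k=\Theta_k-\Theta_*$.

*Theorem 1—Local Convergence:* Let (3) and A1)–A5) hold for the algorithm (5)–(7) with the deadzone $\Delta=\eta_1+\delta_1$, where $\delta_1>0$. Suppose that the errors are small in the sense that

$$\beta\kappa(\eta_1+\delta_1)\,l/\epsilon\le\sqrt{\delta_1/\gamma_1}. \tag{10}$$

Then, for all sufficiently large $k$,

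$$\|\tilde K_k\|_F\le\beta\kappa(\eta_1+\delta_1)\,l/\epsilon+l\delta_U/\epsilon \tag{11}$$

$$\|\tilde\Theta_k\|_F\le\kappa(\eta_1+\delta_1) \tag{12}$$

whenever the starting weights satisfy

$$\|\tilde K_1\|_F\le R:=\sqrt{\delta_1/\gamma_1} \tag{13}$$

$$\|\tilde\Theta_1\|_F\le r:=\sqrt{\delta_1/\gamma_1}\,\epsilon/(l\beta)-\xi_1/\beta. \tag{14}$$

*Remark 1:* The statement of [3, Th. 2] leaves the values of $\beta$ and $\epsilon$ to its proof, and it lets $\epsilon$ depend on both sequences $p_k$ and $U_k$. Read that statement with $\beta$ from (9) and with $\epsilon'=\epsilon/\max(1,\kappa)$. Its initial conditions [3, (61), (62)] then imply (13), (14), and (11) implies its conclusion [3, (59)]. Thus three of its four inequalities are retained as printed. The fourth, [3, (60)], is (12) without the factor $\kappa$. It follows when $\kappa\le1$ and is false in general (Section IV).

*Remark 2:* In [3], the errors are assumed small and $\delta_1$ is of the order of $\eta_1$, but no threshold is given. Condition (10) supplies one. If the other constants are fixed and $\eta_1=O(\delta_1)$, its left side is $O(\delta_1)$ and its right side is proportional to $\sqrt{\delta_1}$. With the constants of Remark 1, (10) is automatic whenever the limit ball [3, (59)] is no larger than the initial ball [3, (61)].

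*Remark 3:* The conditions $\rho>0$ and $\varphi_->0$ are not listed in [3, Th. 2], but its argument relies on them. The contraction factor there is $\mu/(\mu+\rho)$, and the updates divide by the regressor norm. Condition (3) holds on a bounded $\mathcal P$ for each of the three radial functions considered in [3].

### B. Proof of Theorem 1

Both recursions will be bounded by the following estimate, which is proved in the Appendix.

*Lemma 1—Rank-One Updates:* Let unit vectors $u_k$ satisfy the first inequality in (8). Let $0\le q<1$, $b>0$, and $M=4\sqrt{l^3/\sigma}$. Consider matrices $X_k$ and vectors $v_k$ such that

$$X_{k+1}=X_k+v_ku_k^T,\qquad \|X_{k+1}u_k\|\le q\|X_ku_k\|+(1-q)b. \tag{15}$$

1. If (15) holds for all $k<n$, then $\|X_n\|_F\le\|X_1\|_F+Mb$.
2. If (15) holds for all $k$, then $\|X_n\|_F\le Mb$ for all sufficiently large $n$.

We verify (15) for each update and then combine the two bounds. At step $k$, all functions of $p$ are evaluated at $p_k$.

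*Model update.* Suppose that $\|\tilde K_k\|_F\le2R$. Condition (14) implies $r\ge0$, so $\xi_1\le R\epsilon/l\le\varphi_+R$. Hence

$$\|U_k-U_*\|=\|\tilde K_k\Phi_k-\delta U+\xi^{(k)}\|\le3\varphi_+R.$$

Integrating A1) along the segment from $U_*$ to $U_k$ gives

$$\|f(U_k,p_k)-Z_*-G_*U_k\|\le\tfrac{\gamma}{2}(3\varphi_+R)^2=\tfrac94\delta_1.$$

By A2) and A4), it follows that $\|Y_k-\Theta_*\bar\Phi_k\|\le\eta_1+\frac94\delta_1\le3\Delta$.

We also have $\|Y_k-\Theta_{k+1}\bar\Phi_k\|\le\Delta$. Indeed, this residual is zero if $a_k=1$, and it lies in the deadzone if $a_k=0$. The triangle inequality now yields

$$\|\tilde K_k\|_F\le2R\quad\Longrightarrow\quad\|\tilde\Theta_{k+1}\bar u_k\|\le\frac{4\Delta}{c\varphi_-}. \tag{16}$$

Together with (7), this is (15) for $\tilde\Theta_k$ and $\bar u_k$, with level $\bar\sigma$, $q=0$, and $Mb=\kappa\Delta$.

*Input update.* Multiplying (5) by $H_k$ on the left and $\Phi_k$ on the right gives

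$$H_kK_k\Phi_k=\mu K_{k-1}\Phi_k-\hat G_k^T\hat Z_k.$$

Subtract $H_kU_*$ from both sides. Using (2) and $U_*=K_*\Phi_k+\delta U$, we obtain

$$\begin{aligned}\tilde K_k\Phi_k={}&\mu H_k^{-1}\tilde K_{k-1}\Phi_k+(I-\mu H_k^{-1})\,\delta U\\&-H_k^{-1}\hat G_k^TE_k\begin{bmatrix}c\\U_*\end{bmatrix}-H_k^{-1}(\hat G_k-G_*)^TY_*\end{aligned} \tag{17}$$

where $E_k=[(\hat Z_k-Z_*)/c\quad \hat G_k-G_*]$. The singular value decomposition of $\hat G_k$ shows that

$$\|H_k^{-1}\|\le\frac1{\rho+\mu},\qquad\|I-\mu H_k^{-1}\|\le1,\qquad\|H_k^{-1}\hat G_k^T\|\le\max_{s\ge0}\frac{s}{\rho+\mu+s^2}=\frac1{2\sqrt{\rho+\mu}}.$$

The second line of (17) therefore has norm at most $\beta\|E_k\|$.

By A2), $\|E_k\|\le\|\tilde\Theta_k\|_F\|\Phi_k\|+\delta_Z/c+\delta_G$. A diagonal entry of the second sum in (8) that corresponds to a component of $U$ is at most $l\bar U^2/c^2$. Thus $\bar\sigma\le l\min(1,\bar U^2/c^2)$, and

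$$\delta_Z/c+\delta_G\le\sqrt{l/\bar\sigma}\,(\delta_Z+\delta_G\bar U)/c\le\varphi_-\kappa\Delta.$$

Put $q=\mu/(\rho+\mu)$ and divide (17) by $\|\Phi_k\|$. For any $T\ge0$,

$$\|\tilde\Theta_k\|_F\le T\quad\Longrightarrow\quad\|\tilde K_ku_k\|\le q\|\tilde K_{k-1}u_k\|+\beta(T+\kappa\Delta)+\delta_U/\varphi_-. \tag{18}$$

Together with (5), this is (15) for the matrices $\tilde K_1,\tilde K_2,\dots$ and the vectors $u_2,u_3,\dots$. By (9), $M/(1-q)=l\min(1,\varphi_-)/(3\epsilon)$, so in this case

$$Mb\le B(T):=\frac{l}{3\epsilon}\,(\beta T+\beta\kappa\Delta+\delta_U). \tag{19}$$

*Induction.* We claim that $\|\tilde K_k\|_F\le2R$ for all $k$. This holds for $k=1$. Suppose that it holds for $k\le n$. Then (16) and part 1 of the lemma give $\|\tilde\Theta_k\|_F\le r+\kappa\Delta$ for $k\le n+1$. Applying part 1 to (18), we get

$$\|\tilde K_{n+1}\|_F\le R+B(r+\kappa\Delta)\le R+\frac{l}{3\epsilon}(\beta r+\xi_1)+\frac{2l}{3\epsilon}\beta\kappa\Delta\le R+\frac R3+\frac{2R}3=2R$$

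by the definition of $r$ and (10). The claim follows.

The bound in (16) thus holds at every step, and part 2 of the lemma gives (12) from some step $k_0$ on. Applied from $k_0$ to (18) with $T=\kappa\Delta$, part 2 gives $\|\tilde K_k\|_F\le B(\kappa\Delta)$ for all large $k$. This implies (11). □

*Remark 4:* The argument in [3] takes the model error to be nonincreasing while the perturbation stays within the deadzone. This can fail. For a scalar output, let $\tilde\Theta_k\bar\Phi_k=-\Delta/2$ and $Y_k-\Theta_*\bar\Phi_k=3\Delta/4$. Then $a_k=1$ and $\tilde\Theta_{k+1}\bar\Phi_k=3\Delta/4$, so the error grows. The proof above needs no monotonicity.

## IV. Illustrative Example: Necessity of the Excitation Factor

Let $N_U=N_Y=N_a=1$, $\Phi\equiv1$, $c=\rho=\mu=1$, and

$$f(U,p)=1+U.$$

Then $K_*=-1/2$, $\Theta_*=[1\quad1]$, and all approximation errors vanish. Choose $0<\Delta\le t\le1/3$ and put $g=\Delta/t$. Take $\zeta_0=\eta_1=\delta_1=\Delta/2$, $\xi_0=t$, and

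$$\zeta^{(k)}=0,\qquad\xi^{(k)}=(-1)^kt,\qquad K_1=-\frac{1+g}{2+g},\qquad\Theta_1=[1-gK_1\quad 1+g].$$

The initial model is $f(U,p)+g(U-K_1)$. Its residual at the inputs $K_1\pm t$ has magnitude $gt=\Delta$, so (7) makes no update. The bracket in (5) equals $(1+g)(1+K_1)+K_1=0$, so (5) makes none either. Both weight matrices therefore stay constant.

The run is persistently exciting with $l=2$ and $\sigma=2$. Since $|U_k|\le1$, the matrix $\bar u_k\bar u_k^T+\bar u_{k+1}\bar u_{k+1}^T$ has trace $2$ and determinant

$$\frac{4t^2}{(1+U_k^2)(1+U_{k+1}^2)}\ge t^2.$$

Hence (8) holds with $\bar\sigma=t^2/2$.

The mapping is affine, so A1) holds for every $\gamma>0$. Taking $\gamma$ small makes $\sqrt{\delta_1/\gamma_1}$ as large as we please and changes nothing else. Thus (10), (13), and (14) hold. So do [3, (61), (62)], for any positive $\beta$ and $\epsilon$ that do not depend on $\gamma$, including those of [3]. Nevertheless, for every $k$,

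$$\|\tilde\Theta_k\|_F\ge g=\frac{\Delta}{\sqrt{2\bar\sigma}}\ge3\Delta,\qquad|\tilde K_k|=\frac{g}{4+2g}\ge\frac{\Delta}{6\sqrt{2\bar\sigma}}. \tag{20}$$

The first bound contradicts [3, (60)], in the induced norm as well, because $\tilde\Theta_k$ is a row vector. It also shows that the order $\bar\sigma^{-1/2}$ of $\kappa$ in (12) cannot be improved.

Smaller perturbations do not restore the printed bound. With $\Delta=t\to0$, all perturbation bounds tend to zero, while $\|\tilde\Theta_k\|_F\ge1$ and $|\tilde K_k|=1/6$. The last equality shows that the constants in [3, (59)] must also depend on $\bar\sigma$, as they do in Remark 1.

## V. Conclusions

For a positive regularization weight, nondegenerate persistently exciting regressors, and small errors, local convergence of the parametric Levenberg–Marquardt algorithm follows from one estimate for rank-one updates, applied twice. The proof gives explicit constants and requires no separate theory of the deadzone estimator.

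The model error bound of [3] is false as printed. It holds with the factor $\kappa$, whose order in the excitation level is the best possible. We have not optimized the numerical constants or the dependence on the window length.

## Appendix

*Proof of Lemma 1:* Let $x_j=\|X_ju_j\|$. The matrices $X_{j+1}$ and $X_j$ agree on the orthogonal complement of $u_j$. By the Pythagorean theorem, (15), and convexity of the square,

$$\|X_{j+1}\|_F^2-\|X_j\|_F^2=\|X_{j+1}u_j\|^2-x_j^2\le(1-q)(b^2-x_j^2). \tag{21}$$

Also, $\|v_j\|=\|X_{j+1}u_j-X_ju_j\|\le2x_j+b$.

Take a window $\mathcal W=\{k,\dots,k+l-1\}$ with $k+l\le n$, and let $S=\sum_{j\in\mathcal W}x_j^2$. For $j\in\mathcal W$, the triangle and Cauchy–Schwarz inequalities give

$$\|X_ku_j\|\le x_j+\sum_{i=k}^{j-1}\|v_i\|\le\sum_{i\in\mathcal W}(2x_i+b)\le\sqrt{5l\,(S+lb^2)}.$$

By (8), therefore,

$$\sigma\|X_k\|_F^2\le\sum_{j\in\mathcal W}\|X_ku_j\|^2\le5l^2(S+lb^2).$$

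Summing (21) over $\mathcal W$ and inserting this lower bound on $S$, we obtain

$$\|X_{k+l}\|_F^2\le(1-\nu)\|X_k\|_F^2+2(1-q)lb^2,\qquad\nu=\frac{(1-q)\sigma}{5l^2}\in(0,1). \tag{22}$$

Iterate (22) over consecutive complete windows, starting at $k=1$. The constant terms contribute at most $2(1-q)lb^2/\nu=10l^3b^2/\sigma$. Fewer than $l$ steps remain, and by (21) they add at most $lb^2\le l^3b^2/\sigma$. Hence

$$\|X_n\|_F^2\le(1-\nu)^{\lfloor(n-1)/l\rfloor}\|X_1\|_F^2+11\,l^3b^2/\sigma.$$

The last term is strictly less than $M^2b^2$, so both assertions follow. □
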